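\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathrm{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Cp}{\mathcal{C}^p(\mathcal{T})}
\newcommand{\ED}{\mathit{MFED}}
\newcommand{\ID}{\mathit{MFID}}
\newcommand{\Ch}{\mathrm{Ch}}
\DeclareMathOperator*{\essinf}{ess\,inf}

\begin{document}

\begin{center}
{\LARGE\bf Optimal Estimation of Extremal Depth from\\[4pt] Irregularly Observed Multivariate Curves}\\[12pt]
Claude. Autonomous unpublished manuscript\\[12pt]
{\large\bf Abstract}
\end{center}

The extremal depth of multivariate functional data is estimated from $N$ curves, each recorded at $T$ irregular times, with the error measured uniformly over all continuous curves. The sample depth is strongly consistent as soon as the smallest pointwise depth of a random curve has no atoms. No condition on crossings or moments is needed, and atoms can defeat every estimator. For extremal depth built on halfspace depth, the minimax rate over a class of processes of regularity $\alpha\in(0,1]$ is shown to be
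\[
N^{-1/2}+\{T\min(T,\log N)\}^{-\alpha}
\]
for all $N$ and $T$, with no logarithmic gap. Every nondegenerate Gaussian process with $\alpha$-H\"older paths is covered. The usual rank-based depth has a worst-case bias of order at least $T^{-\alpha}$, so it is not optimal. The optimal rate is attained, without knowledge of $\alpha$, by combining the $O(\log N)$ smallest pointwise depths of each curve with Chebyshev weights.

\medskip
\noindent{\bf Keywords:} Extremal depth, Irregular design, Minimax rate, Multivariate functional data, Polynomial approximation

\section{Introduction}

In functional data analysis each observation is a curve, and curves have no natural order. A functional depth supplies one, from which medians, central regions and outliers can be extracted. In practice every curve is seen at finitely many times, and these times differ between subjects. How well a depth can be recovered then depends on both the number of curves and the number of observations per curve.

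Depths assembled from pointwise depths are of two main types. The first type averages over time (Fraiman and Muniz 2001, Claeskens et al.\ 2014). Its theory includes uniform consistency (Nagy et al.\ 2016b), rates for discretely observed curves (Nagy and Ferraty 2019), and partial observation (El\'ias et al.\ 2023). The second type looks at the times where a curve is most outlying. It includes the infimal depth (Mosler and Polyakova 2012) and the extremal depth (Narisetty and Nair 2016), and it has been advocated for functional boxplots (Nagy et al.\ 2024, Lin et al.\ 2026). Consistency of the infimal depth was studied by Gijbels and Nagy (2015), and consistency of depths under discrete observation by Nagy et al.\ (2016a). Narisetty and Nair (2016) proved uniform consistency of the extremal depth for completely observed univariate curves.

Qu et al.\ (2022) extended the extremal depth to irregularly observed multivariate curves. Their Theorem~3 states that the sample integrated and extremal depths converge uniformly when the number of curves $N$ and the smallest number of observations per curve $T_s$ both diverge. It assumes second moments, a Glivenko--Cantelli property over convex sets, and a bound on the number of crossings between curves. This leaves two questions: which assumptions are really needed, and how fast the error can decrease. Optimal rates in $N$ and $T_s$ are known for the mean function (Cai and Yuan 2011, Berger et al.\ 2023). We know of no rate, and no lower bound, for the extremal depth.

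This paper answers both questions. Theorem~\ref{th:cons} replaces the three assumptions by a condition excluding ties, and Theorem~\ref{th:atom} shows that this condition cannot be dropped. The main results, Theorems~\ref{th:upper} and~\ref{th:lower}, determine the minimax rate. They show that ranking the observed curves wastes information. When $T_s\le\log N$, the worst-case discretization error $T_s^{-\alpha}$ of the ranks can be reduced to $T_s^{-2\alpha}$. For larger $T_s$, it can be reduced to $(T_s\log N)^{-\alpha}$.

The gain comes from a link with binomial mixtures. Given a curve, the number of its observations with pointwise depth at most $r$ is binomial, and the extremal depth is determined by the mass that the mixing law puts at zero. We treat this mass by polynomial approximation and moment matching. These techniques go back to Lepski et al.\ (1999), and our use of them is modelled on the support size problem in Wu and Yang (2019); see Tian et al.\ (2017) and Vinayak et al.\ (2019) for binomial mixtures. An additional difficulty here is that the pointwise depths are unknown. They must be estimated uniformly in time, without logarithmic loss, at a resolution finer than the spacing of any single curve.

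Section~\ref{sec:main} contains the definitions and results, and Section~\ref{sec:disc} discusses their scope. All proofs are in the Supplementary Material that follows.

\section{Definitions and Convergence of Multivariate Functional Depths}\label{sec:main}

\subsection{Notation}

Let $\mathcal T=[0,1]$, and let $\Cp$ be the space of continuous maps $\mathcal T\to\R^p$ with the supremum norm. Let $Y,Y_1,Y_2,\ldots$ be i.i.d.\ elements of $\Cp$, and let $F_t$ be the law of $Y(t)$. We observe $(t_{i,k},Y_i(t_{i,k}))$ for $k\le T_i$ and $i\le N$, and put $T_s=\min_iT_i$. The design may change with $N$.

For a multivariate depth $D$, Borel in its first argument and with values in $[0,1]$, write $D_t(x)=D(x;F_t)$. The halfspace depth (Tukey 1975) is $D(x;F)=\inf\{F(A):x\in A\in\mathcal H\}$, where $\mathcal H$ is the family of closed halfspaces. We write $\phi$ and $\bar\Phi$ for the standard normal density and survival function, and $\Ch_\ell$ for the Chebyshev polynomial with $\Ch_\ell(\cos u)=\cos\ell u$.

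\subsection{Population Definitions}

\textbf{Condition (A)}. For every $t$, the function $D_t$ is continuous, and $\sup_x|D(x;F^{(k)})-D_t(x)|\to0$ whenever $F^{(k)}\to F_t$ weakly.

\medskip
The halfspace depth satisfies Condition (A) if each $F_t$ is absolutely continuous, since weak convergence is then uniform over convex sets (Rao 1962). As $t\mapsto F_t$ is weakly continuous, Condition (A) makes $(t,x)\mapsto D_t(x)$ continuous. For $X\in\Cp$, define
\[
\Psi_X(r)=\int_0^1\one\{D_t(X(t))\le r\}\,{\rm d}t,\qquad d(X)=\min_tD_t(X(t)),\qquad H(r)=P\{d(Y)\le r\}.
\]
Following Narisetty and Nair (2016), $X\prec X'$ means that $\Psi_X>\Psi_{X'}$ on an interval immediately to the right of $\inf\{r:\Psi_X(r)\ne\Psi_{X'}(r)\}$.

\begin{definition}\textbf{Integrated and Extremal Depths} (Population Version). For a probability density $w$ on $\mathcal T$,
\[
\ID(X)=\int_0^1D_t(X(t))w(t)\,{\rm d}t,\qquad \ED(X)=1-P(X\prec Y).
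\]
\end{definition}

Qu et al.\ (2022) distinguish local and global depths, the latter computed after pointwise standardization. They point out that the two extremal depths coincide when $D$ is affine invariant, so our results concern both.

By continuity, $\Psi_X(r)=0$ for $r<d(X)$ and $\Psi_X(r)>0$ for $r>d(X)$. Hence $d(X)<d(X')$ implies $X\prec X'$, which in turn implies $d(X)\le d(X')$. Therefore
\begin{equation}\label{eq:sand}
H(d(X)-)\le\ED(X)\le H(d(X)).
\end{equation}

\textbf{Condition (C)}. The law of $d(Y)$ has no atoms.

\medskip
A condition of this kind is used by Narisetty and Nair (2016). It gives $\ED(X)=H(d(X))$. For rates we need a quantitative version.

\medskip
\textbf{Condition (D)}. The depth $D$ is the halfspace depth, and each $F_t$ is absolutely continuous. For constants $\alpha\in(0,1]$, $\kappa\in(0,1/4]$ and $K<\infty$:
\begin{itemize}
\item[(D.1)] $P\{Y(t)\in A,\ Y(s)\notin A\}\le K|t-s|^\alpha F_t(A)^\kappa$ for all $s,t\in\mathcal T$ and $A\in\mathcal H$;
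\item[(D.2)] $H$ has a density bounded by $Kr^{-\kappa}$;
\item[(D.3)] $P\{d(Y)\le r,\ \Psi_Y(r)\le\theta\}\le K\theta^\alpha$ for all $r\in[0,1]$ and $\theta>0$.
\end{itemize}
We denote this class of laws by $\mathcal P(\alpha,\kappa,K)$. Part (D.3) says that a curve reaching depth $r$ is unlikely to spend very little time at or below that depth. Part (D.2) lets the density of $H$ be unbounded near zero, and the factor $F_t(A)^\kappa$ in (D.1) compensates for this. No moments are required.

\begin{proposition}\label{pr:gauss}
Let $Y$ be Gaussian with almost surely $\alpha$-H\"older paths, and let ${\rm var}\{Y(t)\}$ be nonsingular for all $t$. Then for each $\kappa\in(0,1/4]$ the law of $Y$ belongs to $\mathcal P(\alpha,\kappa,K)$ for some $K$.
\end{proposition}

\subsection{Finite Sample Definitions}

Let $\tau_i(t)$ be the observation time of curve $i$ nearest to $t$, with ties resolved to the left. Put $\Delta_i=\sup_t|\tau_i(t)-t|$.

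\medskip
\textbf{Condition (B.1)}. $N^{-1}\sum_{i\le N}\Delta_i\to0$ almost surely.

\medskip
\textbf{Condition (B.2)}. The $T_i$ are nonrandom. The times $t_{i,k}$, labelled in the order drawn, are i.i.d., independent of the curves, and have an unknown density $g\ge g_0>0$ on $\mathcal T$.

\medskip
By Hoeffding's inequality, Condition (B.2) with $T_s\to\infty$ implies Condition (B.1). The latter also allows deterministic times, times that depend on the curves, and a vanishing fraction of curves observed only once.

\begin{definition}\textbf{Integrated and Extremal Depths} (Finite Sample Version). Let $D_{t,N}$ be the depth with respect to the empirical law $F_{t,N}$ of $Y_1(\tau_1(t)),\ldots,Y_N(\tau_N(t))$. Set
\[
\ID_N(X)=\int_0^1D_{t,N}(X(t))w(t)\,{\rm d}t .
\]
Let $H_N$ be the empirical cdf of $U_i=\min_kD_{t_{i,k},N}(Y_i(t_{i,k}))$, $i\le N$, and let $d_N(X)=\essinf_tD_{t,N}(X(t))$. A sample extremal depth is any statistic with
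\begin{equation}\label{eq:sample}
H_N(d_N(X)-)\le\ED_N(X)\le H_N(d_N(X)).
\end{equation}
\end{definition}

The normalized rank of $X$ in the left-tail ordering of the sample depth cdfs satisfies \eqref{eq:sample}. Unlike the grid sum of Qu et al.\ (2022), $\ID_N$ uses the whole argument curve $X$. This is needed for uniformity over $\Cp$, because $X$ can be altered freely between grid points.

\begin{theorem}\label{th:cons} (Consistency). Under Conditions (A) and (B.1), as $N\to\infty$:

1) $\sup_{X\in\Cp}|\ID_N(X)-\ID(X)|\to0$ almost surely.

2) If Condition (C) holds, then $\sup_{X\in\Cp}|\ED_N(X)-\ED(X)|\to0$ almost surely.
\end{theorem}

The proof adapts the weak convergence approach of Nagy et al.\ (2016a), and part 1) is essentially known from that work. The next result is a converse to part 2). Note that adding a fixed curve to $Y$ does not change $H$.

\begin{theorem}\label{th:atom} (Necessity of Condition (C)). Let $D$ be the halfspace depth, let each $F_t$ be absolutely continuous with support $\R^p$, and let the times be independent of the curves. Suppose that $H$ has a jump of size $a>0$. For any estimators $\widetilde E_N$, there is $f\in\Cp$ such that, when the curves have the law of $Y+f$,
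\[
\sup_{X\in\Cp}|\widetilde E_N(X)-\ED(X)|\ge a/2\quad\text{for all $N$, almost surely.}
\]
\end{theorem}

For example, let $Y(t)=\cos(2\pi t+V)$ with $V$ uniform on $[0,2\pi]$ with probability $1/2$, and let $Y$ be a standard normal constant otherwise. The marginals are identical, absolutely continuous and fully supported. All moments exist, and two curves cross at most twice almost surely. Yet $H$ has a jump of size $1/2$. Assumptions on marginals, moments and crossings of this kind are therefore not enough for uniform consistency.

\subsection{Optimal Estimation of the Extremal Depth}\label{sec:est}

Assume Condition (B.2), $N\ge4$ and $T_s\ge2$. Keep the first $T=\min(T_s,\lceil N^{\log N}\rceil)$ observations of each curve, put $n=\lfloor N/2\rfloor$, and fix an integer $\ell$ with
\[
1\le\ell\le\ell_*:=1+\lfloor\min\{T/4,(\log N)/10\}\rfloor .
\]
Write $m=2\ell-2$ and $\rho_\ell=N^{-1/2}+(T\ell)^{-\alpha}$. The estimator has two stages.

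First, curves $1,\ldots,n$ give the pointwise depths. Let $B=2^J$ be the smallest power of two with $B\ge T\ell$. Divide $\mathcal T$ into $B$ equal bins $I_b$ with left endpoints $t_b=b/B$, $0\le b<B$. Among the first $\lfloor T/2\rfloor$ times of curve $i$, let $\tau_{ib}$ be the nearest to $t_b$. Let $\delta_{ib}$ indicate that one of the other $\lceil T/2\rceil$ times lies in $I_b$, and let $s_{ib}$ be the first that does. For $A\in\mathcal H$, set
\begin{equation}\label{eq:Ft}
\widetilde F_b(A)=\frac1n\sum_{i\le n}\one\{Y_i(\tau_{ib})\in A\}
+\frac{\sum_{i\le n}\delta_{ib}\,[\one\{Y_i(s_{ib})\in A\}-\one\{Y_i(\tau_{ib})\in A\}]}{\sum_{i\le n}\delta_{ib}},
\end{equation}
with $0/0=0$. This is a difference estimator as in two-phase sampling (Cochran 1977). The first term uses all $n$ curves, and the second corrects its bias using the curves seen inside the bin. For $t\in I_b$, let $\widehat F_t(A)$ be $\widetilde F_b(A)$ truncated to $[0,1]$, and put $\widehat D_t(x)=\inf\{\widehat F_t(A):x\in A\in\mathcal H\}$.

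\begin{lemma}\label{le:point} (Accuracy of the pointwise depths). Let $\psi(r)=r^{1-\kappa}$ and
\[
\eta=\sup_{t,x}|\psi(\widehat D_t(x))-\psi(D_t(x))|.
\]
Under Conditions (B.2) and (D), $\E\eta\le C\rho_\ell$, where $C$ depends only on $p,\alpha,\kappa,K,g_0$.
\end{lemma}

Second, curves $n+1,\ldots,2n$ give $H$. The function $\varphi_\ell(x)=\{1-\Ch_\ell(1-2x)\}/(2\ell^2x)$ is a polynomial of degree $\ell-1$ with $\varphi_\ell(0)=1$. Define weights $c_j$ by the identity
\begin{equation}\label{eq:q}
q(\theta):=(1-\theta)^{T-m}\,\varphi_\ell\Big(\frac{T\theta}{8\ell}\Big)^2=\sum_{j=0}^Tc_j\binom Tj\theta^j(1-\theta)^{T-j}.
\end{equation}

\begin{lemma}\label{le:poly} (The weights). We have $c_0=1$, $c_j=0$ for $j>m$, and $|c_j|\le e^m$ for all $j$. Moreover, $0\le q(\theta)\le\min\{1,64(T\ell\theta)^{-2}\}$ for $0<\theta\le1$.
\end{lemma}

\begin{definition}\textbf{Corrected Extremal Depth} (Finite Sample Version). Let $S_i(r)$ be the number of $k\le T$ with $\widehat D_{t_{i,k}}(Y_i(t_{i,k}))\le r$. Define
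\[
\widehat H(r)=1-\frac1n\sum_{i=n+1}^{2n}c_{S_i(r)},\qquad
\widehat{\ED}_\ell(X)=\widehat H\Big(\inf_t\widehat D_t(X(t))\Big).
\]
\end{definition}

For $\ell=1$, $\widehat H$ is the empirical cdf of the smallest observed depths, as in \eqref{eq:sample}. In general it is a signed combination of the empirical cdfs of the $j$th smallest depths, $j\le m+1$. Nothing in the construction depends on $\alpha,\kappa,K$ or $g$. Put
\[
\rho(N,T)=N^{-1/2}+\{T\min(T,\log N)\}^{-\alpha}.
\]

\begin{theorem}\label{th:upper} (Rate of convergence). Assume Conditions (B.2) and (D). There is a constant $C$, depending only on $p,\alpha,\kappa,K,g_0$, such that for all $N\ge4$, $T_s\ge2$ and $1\le\ell\le\ell_*$,
\[
\E\sup_{X\in\Cp}|\widehat{\ED}_\ell(X)-\ED(X)|\le C\{N^{-1/2}+(T_s\ell)^{-\alpha}\}.
\]
For $\ell=\ell_*$, the risk is at most $C\rho(N,T_s)$.
\end{theorem}

\begin{theorem}\label{th:lower} (Optimality). Let $N\ge4$, let $T_u\ge2$ be an integer, and consider any design independent of the curves with all $T_i\le T_u$. Let $X_1$ be the constant curve $(1,0,\ldots,0)^\top$. There are $K_0,c>0$, depending only on $p,\alpha,\kappa$, such that the following hold for $K\ge K_0$.

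1) Every estimator $\widetilde E$ satisfies $\sup_{\mathcal P(\alpha,\kappa,K)}\E|\widetilde E-\ED(X_1)|\ge c\,\rho(N,T_u)$.

2) For some law in $\mathcal P(\alpha,\kappa,K)$, the sample depth \eqref{eq:sample}, computed with the true $D_t$ in place of $D_{t,N}$, satisfies $\ED(X_1)-\E\,\ED_N(X_1)\ge c\,T_u^{-\alpha}$.
\end{theorem}

When all $T_i$ are of the same order, $\rho(N,T_s)$ is thus the minimax rate. Estimating the depth of all curves at once is no harder in order than estimating that of one curve, and no design chosen in advance improves on i.i.d.\ times. Root-$N$ accuracy is possible exactly when $T_s\gtrsim N^{1/(2\alpha)}/\log N$. The usual ranks need $T_s\gtrsim N^{1/(2\alpha)}$ even when the pointwise depths are known. The laws used for Theorem~\ref{th:lower} have spherical marginals that do not depend on $t$, so the lower bounds also hold inside the global model of Qu et al.\ (2022).

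\section{Discussion}\label{sec:disc}

We have identified ties in the smallest pointwise depth as the obstacle to uniform consistency of the extremal depth, and we have found its optimal rate of estimation. The term $\{T\min(T,\log N)\}^{-\alpha}$ does not vanish when $T$ is fixed, so a large number of curves cannot fully make up for sparse sampling. The function $\widehat H$ need not be a cdf. It may be replaced by its running maximum truncated to $[0,1]$; this does not increase $\sup_r|\widehat H(r)-H(r)|$, so Theorem~\ref{th:upper} is unaffected.

Several questions remain. Our rates concern the halfspace depth and curves recorded without measurement error. The upper and lower bounds need not match when the $T_i$ are very unequal. Finally, the constants in $\ell_*$ are conservative, and we have not studied the choice of $\ell$ numerically.

\bigskip
\begin{center}{\large\bf SUPPLEMENTARY MATERIAL}\end{center}

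The letters $C$ and $c$ denote positive constants that may change from line to line. They never depend on $N$, $\ell$ or the numbers of observations per curve. We write $\lambda$ for any factor of the form $C(\log N)^C$. Expectations of suprema are outer expectations where necessary.

\subsection*{S.1\quad Proof of Proposition \ref{pr:gauss}}

Here constants may depend on the law of $Y$. Let $\zeta$ be standard normal and independent of $(h,\Gamma)$, where $\Gamma\ge0$, $\E\Gamma\le C$, and $h$ is a random function with slopes at least $1/2$. Given $(h,\Gamma)$, the set of $y\in[k,k+1]$ with $x\le h(y)\le x+\epsilon(|y|+\Gamma)$ has length at most $2\epsilon(|k|+1+\Gamma)$. Hence, for all $x$, $\epsilon>0$ and $z\in[-\infty,\infty)$,
\begin{equation}\label{eq:anti}
P\{\zeta\ge z,\ x\le h(\zeta)\le x+\epsilon(|\zeta|+\Gamma)\}
\le C\epsilon\sum_{k\ge\lfloor z\rfloor}(1+|k|)\max_{[k,k+1]}\phi\le C\epsilon\,\bar\Phi(z)^{1/4}.
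\end{equation}
By Fernique's theorem, the $\alpha$-H\"older norm of $Y$ has all moments. So the mean $\mu(t)$, the variance $\Sigma_t$ and $\Sigma_t^{-1/2}$ are $\alpha$-H\"older. The H\"older constant $\Lambda$ of $Z(t)=\Sigma_t^{-1/2}\{Y(t)-\mu(t)\}$ also has all moments.

\emph{(D.1).} Let $v$ be the inner unit normal of $A$, and let $\zeta$ be $v^\top Y(t)$ standardized. Then $\{Y(t)\in A\}=\{\zeta\ge z\}$ with $\bar\Phi(z)=F_t(A)$. Regression on $\zeta$ gives $|v^\top\{Y(t)-Y(s)\}|\le C|t-s|^\alpha(|\zeta|+\Gamma)$, with $\Gamma$ independent of $\zeta$ and $\E\Gamma\le C$. The variance of $v^\top Y(t)$ is bounded below. Thus \eqref{eq:anti} with $h(y)=y$, $x=z$ and $\epsilon=C|t-s|^\alpha$ gives (D.1).

Next, $D_t(Y(t))=\bar\Phi(\|Z(t)\|)$. So $d(Y)=\bar\Phi(Z^*)$, where $Z^*=\max v^\top Z(t)$ over $t\in\mathcal T$ and unit vectors $v$. Cover this compact index set by finitely many closed cells, on each of which $v^\top Z(t)$ has correlation at least $(1-\kappa/2)^{1/2}$ with its value $\zeta$ at one point of the cell. For a given cell, write $Z(t)=\zeta\,\E\{\zeta Z(t)\}+Z'(t)$, with $Z'$ independent of $\zeta$. The maximum over the cell is $h(\zeta)$, where $h$ is determined by $Z'$ and has slopes in $[1/2,1]$. Also $\Lambda\le C(|\zeta|+\Gamma)$, where $\Gamma$ is the H\"older constant of $Z'$, which is integrable.

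\emph{(D.3).} We may assume $\theta<1/2$ and $r=\bar\Phi(x)$ with $x\in\R$. On the event in (D.3), some $t$ within $2\theta$ of a maximizer of $\|Z\|$ has $\|Z(t)\|<x$. Thus $x\le Z^*\le x+\Lambda(2\theta)^\alpha$. Since $Z^*$ is one of the cell maxima, it suffices to apply \eqref{eq:anti} with $z=-\infty$ to each cell.

\emph{(D.2).} Let $V$ be the maximum of $|v^\top Z'(t)|$ over a cell. The variances are at most $\kappa/2$, so $\E\exp\{V^2/(2\kappa)\}<\infty$ by Borell's inequality. For $x\ge0$ we have $x\le|h^{-1}(x)|+V$, whence $h^{-1}(x)^2\ge(1-\kappa)x^2-V^2/\kappa$. The density of $h(\zeta)$ at $x$ is therefore at most $2\E\phi(h^{-1}(x))\le C\phi(x)e^{\kappa x^2/2}$. Summing over cells, the density of $d(Y)$ at $r=\bar\Phi(x)$ is at most $Ce^{\kappa x^2/2}\le Cr^{-\kappa}$. \qed

\subsection*{S.2\quad Proof of Theorem \ref{th:cons}}

Let $\omega_i$ be the moduli of continuity, truncated at $2$, of any i.i.d.\ continuous random functions on $\mathcal T$. For $\epsilon>0$ we have $\omega_i(\Delta_i)\le\omega_i(\epsilon)+2\Delta_i/\epsilon$. The strong law, Condition (B.1) and $\epsilon\downarrow0$ give
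\begin{equation}\label{eq:mod}
N^{-1}\sum_{i\le N}\omega_i(\Delta_i)\to0\quad\text{almost surely.}
\end{equation}
The empirical law of $Y_1,\ldots,Y_N$ on the separable space $\Cp$ converges almost surely to the law of $Y$ in the bounded Lipschitz metric. Evaluation at $t$ is $1$-Lipschitz. With \eqref{eq:mod}, this shows that the bounded Lipschitz distance between $F_{t,N}$ and $F_t$ tends to zero uniformly in $t$, almost surely. On that event, $t_N\to t$ along a subsequence implies that both $F_{t_N,N}$ and $F_{t_N}$ converge weakly to $F_t$. Condition (A) and compactness of $\mathcal T$ then yield
\[
\eta_N:=\sup_{t,x}|D_{t,N}(x)-D_t(x)|\to0 .
\]
This proves 1).

Now let $\omega_i$ be the modulus of $t\mapsto D_t(Y_i(t))$. Then $|U_i-d(Y_i)|\le\eta_N+\omega_i(\Delta_i)$. By \eqref{eq:mod}, $H_N$ converges weakly to $H$ almost surely, and the convergence is uniform because $H$ is continuous. Since $|d_N(X)-d(X)|\le\eta_N$ for all $X$, part 2) follows from \eqref{eq:sand}, \eqref{eq:sample} and the uniform continuity of $H$. \qed

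\subsection*{S.3\quad Proof of Theorem \ref{th:atom}}

Throughout, $D_t$, $d$ and $H$ refer to $Y$. The function $D_t$ is positive, quasi-concave and vanishes at infinity. In particular the jump is at some $r_0>0$. For each $x$ there is a minimal halfspace $A$, meaning that $x\in\partial A$ and $F_t(A)=D_t(x)$. By full support,
\begin{equation}\label{eq:strict}
D_t(y)<D_t(x)\quad\text{for all $y$ in the interior of $A$.}
\end{equation}
The convex set $\{D_t\ge r_0\}$ has $F_t$-mass at least $a$, so it has an interior point $x$. By \eqref{eq:strict}, $D_t(x)>r_0$, and this inequality persists for nearby $t$. A partition of unity and quasi-concavity give $X_0\in\Cp$ with $d(X_0)>r_0$.

We claim that for every nonzero $u\in\Cp$ there is $X$ with
\begin{equation}\label{eq:sep}
d(X)>r_0>d(X+u).
\end{equation}
The map $d$ is continuous, and $d(X_0+su)\to0$ as $s\to\infty$. Let $s_1$ be the first $s>0$ with $d(X_0+su)=r_0$, and let $t$ attain this minimum. A minimal halfspace at $X_0(t)+s_1u(t)$ has mass $r_0$, so it does not contain $X_0(t)$. Its interior therefore contains $X_0(t)+su(t)$ for all $s>s_1$. By \eqref{eq:strict}, $X=X_0+su$ satisfies \eqref{eq:sep} for $s$ slightly below $s_1$.

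Fix a countable dense set $\mathcal X\subset\Cp$. Call $f$ compatible with $\widetilde E_N$ if, for all $X\in\mathcal X$ with $d(X-f)\ne r_0$, the number $\widetilde E_N(X)-H(r_0)+a/2$ is nonzero and has the sign of $d(X-f)-r_0$. By \eqref{eq:sand}, a uniform error below $a/2$ under the law of $Y+f$ forces $f$ to be compatible. Since \eqref{eq:sep} is an open condition on $X$, at most one $f$ is compatible with a given realization of $\widetilde E_N$.

Now draw $f$ as an independent $p$-dimensional Brownian motion. The data are determined by the $Y_i$, the times, and finitely many values of $f$. Given these, the law of $f$ has no atoms. So $f$ is compatible with probability zero, for each $N$. By Fubini's theorem, almost every $f$ has the stated property. \qed

\subsection*{S.4\quad Proof of Lemma \ref{le:point}}

We use a standard maximal inequality. Let $P_n$ be the empirical measure of $n$ i.i.d.\ elements with law $P$. Let $\mathcal F$ be contained in a union of $M$ classes of the form $\{\delta\one(V\in A)-\delta'\one(V'\in A):A\in\mathcal H\}$, where $V,V'$ are $\R^p$-valued functions and $\delta,\delta'$ are $\{0,1\}$-valued functions. If $\sup_{\mathcal F}Pf^2\le u$, then
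\begin{equation}\label{eq:max}
\E\sup_{f\in\mathcal F}|(P_n-P)f|\le C\big(\sqrt{uL/n}+L/n\big),\qquad L=\log\{eM/\min(u,1)\}.
\end{equation}
Indeed, $\mathcal H$ is a VC class, so the uniform $L^2$ covering numbers of $\mathcal F$ are at most $(CM/\epsilon)^C$. Corollary 5.1 of Chernozhukov et al.\ (2014), with envelope $1$, gives \eqref{eq:max}.

For $x,y\ge0$, not both zero, $|\psi(x)-\psi(y)|$ is at most $|x-y|\max(x,y)^{-\kappa}$, and also at most $|x-y|^{1-\kappa}$. Inserting an intermediate point between $x$ and $y$, we obtain
\begin{equation}\label{eq:psi}
|x-y|\le uy^\kappa+v\quad\Longrightarrow\quad|\psi(x)-\psi(y)|\le u+v^{1-\kappa}.
\end{equation}
The first of the two bounds and (D.1) also give
\begin{equation}\label{eq:hold}
|\psi(F_t(A))-\psi(F_s(A))|\le K|t-s|^\alpha .
\end{equation}
Write $\rho=\rho_\ell$, and note that $\rho\le2$, $B^{-\alpha}\le\rho$, $T^{-\alpha}\le\ell\rho$ and $J\le C\log^2N$. Let $P_n$ be the empirical measure of the first $n$ curves together with their times.

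\emph{Step 1: complete curves.} Let $Z(t,A)=(P_n-P)\one\{Y(t)\in A\}$ and
\[
W=\sup_{b,A}\frac{|Z(t_b,A)|}{\max\{F_{t_b}(A),1/n\}^{\kappa}} .
\]
We show that $\E W\le Cn^{-1/2}$. For $u\in[1/n,1]$, let $Z_u$ be the supremum of $|Z(t_b,A)|$ over the pairs with $F_{t_b}(A)\le u$. Put $k_0=\min\{J,\lceil\alpha^{-1}\log_2(1/u)\rceil\}$ and $t^{(k)}=2^{-k}\lfloor2^kt\rfloor$. Then
\[
Z(t_b,A)=Z(t_b^{(k_0)},A)+\sum_{k=k_0+1}^J\{Z(t_b^{(k)},A)-Z(t_b^{(k-1)},A)\}.
\]
If $F_{t_b}(A)\le u$, then by (D.1) the indicator in the first term has mean at most $(1+K)u$. That term involves at most $2u^{-1/\alpha}$ times. The $k$th increment involves at most $2^k$ pairs of times, and its function has second moment at most $2K2^{-k\alpha}$. By \eqref{eq:max},
\[
\E Z_u\le C\sqrt{\frac{u\log(e/u)}n}+C\sum_{k=k_0+1}^J\sqrt{\frac{k2^{-k\alpha}}n}+\frac\lambda n
\le C\sqrt{\frac{u\log(e/u)}n}+\frac\lambda n .
\]
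Also $W\le2\sum_uu^{-\kappa}Z_u$, where $u$ runs over the numbers $2^{-j}\in[1/n,1]$. Since $\kappa\le1/4$, we get $\E W\le Cn^{-1/2}+\lambda n^{\kappa-1}\le Cn^{-1/2}$.

\emph{Step 2: discretization.} Drop the index $i$, and define
\[
e_{b,A}=\one\{Y(\tau_b)\in A\}-\one\{Y(t_b)\in A\},\qquad
f_{b,A}=\delta_b[\one\{Y(s_b)\in A\}-\one\{Y(\tau_b)\in A\}].
\]
Let $\pi_b=P\delta_b$ and $\bar F_b(A)=\E\{F_{s_b}(A)\mid\delta_b=1\}$. Since $B<2T\ell$ and $g_0\le1$, we have $\pi_b\ge1-e^{-g_0/(4\ell)}\ge g_0/(8\ell)$. The pair $(\delta_b,s_b)$ is independent of $(Y,\tau_b)$, so $Pf_{b,A}/\pi_b=\bar F_b(A)-P\{Y(\tau_b)\in A\}$. When $P_n\delta_b>0$, it follows from \eqref{eq:Ft} that
\begin{equation}\label{eq:dec}
\widetilde F_b(A)-\bar F_b(A)=Z(t_b,A)+(P_n-P)e_{b,A}
+\frac{(P_n-P)f_{b,A}-(Pf_{b,A}/\pi_b)(P_n-P)\delta_b}{P_n\delta_b}.
\end{equation}
For $0\le x\le1$ we have $P(|\tau_b-t_b|>x)\le(1-g_0x)^{\lfloor T/2\rfloor}$, so $\E|\tau_b-t_b|^\alpha\le CT^{-\alpha}$. By (D.1),
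\[
Pe_{b,A}^2\le CT^{-\alpha},\qquad |Pf_{b,A}|/\pi_b\le Pf_{b,A}^2/\pi_b\le CT^{-\alpha}.
\]
Let $\Omega_0$ be the event that $P_n\delta_b\ge g_0/(16\ell)$ for all $b$. Hoeffding's inequality gives $P(\Omega_0^c)\le Be^{-cn/\ell^2}\le C/N$. On $\Omega_0$, the last two terms of \eqref{eq:dec} are together bounded in absolute value by
\[
R_n=\sup_{b,A}|(P_n-P)e_{b,A}|+C\ell\sup_{b,A}|(P_n-P)f_{b,A}|+C\ell T^{-\alpha}\max_b|(P_n-P)\delta_b| .
\]
By \eqref{eq:max} with $M=B$,
\[
\E R_n\le\lambda(T^{-\alpha/2}N^{-1/2}+N^{-1})\le\lambda\rho^{1/2}N^{-1/2}\le C\rho^{1/2}N^{-5/12}\le C\rho^{4/3}.
\]

\emph{Step 3: conclusion.} The number $\bar F_b(A)$ is an average of $F_s(A)$ over $s\in I_b$. By \eqref{eq:hold}, $|\psi(\bar F_b(A))-\psi(F_t(A))|\le K\rho$ for all $t\in I_b$. Taking $t=t_b$ and raising to the power $\kappa/(1-\kappa)\le2\kappa$ gives
\[
\max\{F_{t_b}(A),1/n\}^\kappa\le\bar F_b(A)^\kappa+C\rho^{\kappa/(1-\kappa)} .
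\]
Truncation does not increase the distance to $\bar F_b(A)$. So on $\Omega_0$, for $t\in I_b$,
\[
|\widehat F_t(A)-\bar F_b(A)|\le W\bar F_b(A)^\kappa+CW\rho^{\kappa/(1-\kappa)}+R_n .
\]
Apply \eqref{eq:psi} and take infima over the halfspaces containing $x$. On $\Omega_0$ this yields
\[
\eta\le K\rho+W+CW^{1-\kappa}\rho^\kappa+R_n^{1-\kappa}.
\]
Always $\eta\le1$. Jensen's inequality and $4(1-\kappa)/3\ge1$ now give $\E\eta\le C\rho$. \qed

\subsection*{S.5\quad Proof of Lemma \ref{le:poly}}

We have $\varphi_\ell(\sin^2u)=\{\sin\ell u/(\ell\sin u)\}^2$. Thus $0\le\varphi_\ell(x)\le\min\{1,(\ell^2x)^{-1}\}$ on $(0,1]$, and
\[
\varphi_\ell(x)=\prod_{k=1}^{\ell-1}(1-x/x_k),\qquad x_k=\sin^2(k\pi/\ell),\qquad\prod_{k=1}^{\ell-1}x_k=\ell^24^{1-\ell}.
\]
Put $x=T\theta/(8\ell)$, so that $(\ell^2x)^{-2}=64(T\ell\theta)^{-2}$. The bound on $q$ is immediate for $x\le1$. For $x>1$, the product formula gives $|\varphi_\ell(x)|\le(4x)^{\ell-1}/\ell^2$. Also $(1-\theta)^{T-m}\le e^{-4\ell x}$, because $m\le T/2$. Hence $q(\theta)\le(4xe^{-2x})^{2\ell}(\ell^2x)^{-2}\le(\ell^2x)^{-2}\le1$.

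Write $\varphi_\ell(x)^2=\sum_{k\le m}a_kx^k$. Multiplying the $k$th term of $q$ by $\{\theta+(1-\theta)\}^{m-k}$ shows that $c_j=0$ for $j>m$, and that
\[
c_j=\sum_{k\le j}a_k\Big(\frac T{8\ell}\Big)^k\binom{m-k}{j-k}\Big/\binom Tj,\qquad j\le m.
\]
In particular $c_0=1$. The ratio of binomial coefficients is at most $\binom{T-k}{j-k}/\binom Tj\le(m/T)^k$. The $a_k$ alternate in sign, since all roots are positive. As $m/(8\ell)\le1/4$, we get $|c_j|\le\varphi_\ell(-1/4)^2$. Finally, with $\sinh u=1/2$, so that $u\le1/2$,
\[
\varphi_\ell(-1/4)^2=\{\sinh\ell u/(\ell\sinh u)\}^4\le e^{4(\ell-1)u}\le e^m.\tag*{\qed}
\]

\subsection*{S.6\quad Proof of Theorem \ref{th:upper}}

Condition on the first $n$ curves and their times, so that $\widehat D$ and $\eta$ are fixed. Write $\rho=\rho_\ell$. By (D.2), $\psi(d(Y))$ has a density bounded by $2K$. Fix $r\in[0,1]$. Given a new curve $Y$, its count $S(r)$ is binomial with $T$ trials and success probability
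\[
\Theta=\int_0^1\one\{\widehat D_t(Y(t))\le r\}g(t)\,{\rm d}t .
\]
By \eqref{eq:q}, $\E c_{S(r)}=\E q(\Theta)$.

\emph{Step 1: bias.} Let $\Omega_+$, $\Omega_=$ and $\Omega_-$ be the events that $\psi(d(Y))-\psi(r)$ is above $\eta$, in $[-\eta,\eta]$, and below $-\eta$, respectively. On $\Omega_+$ we have $\Theta=0$ and $d(Y)>r$. Also $P(\Omega_=)\le4K\eta$. If $\Omega_-$ is nonempty, define $r'$ by $\psi(r')=\psi(r)-\eta$. On $\Omega_-$ we have $d(Y)\le r'\le r$ and $\Theta\ge g_0\Psi_Y(r')$. By (D.3), $P(\Omega_-,\Theta\le\theta)\le K(\theta/g_0)^\alpha$. Hence, for every $\theta_0>0$,
\begin{equation}\label{eq:layer}
\E\big[\one_{\Omega_-}\min\{1,(\theta_0/\Theta)^2\}\big]\le\int_0^1P(\Omega_-,\Theta\le\theta_0y^{-1/2})\,{\rm d}y\le2K(\theta_0/g_0)^\alpha .
\end{equation}
The difference $q(\Theta)-\one\{d(Y)>r\}$ vanishes on $\Omega_+$, is at most $1$ in absolute value on $\Omega_=$, and equals $q(\Theta)$ on $\Omega_-$. Lemma~\ref{le:poly} and \eqref{eq:layer} with $\theta_0=8/(T\ell)$ give
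\begin{equation}\label{eq:bias}
\sup_r|\E\widehat H(r)-H(r)|\le4K\eta+C(T\ell)^{-\alpha}.
\end{equation}
The first-stage error is not multiplied by the large weights $c_j$, because $0\le q\le1$.

\emph{Step 2: fluctuations.} If $T\Theta\ge8\ell$, then $m\le T\Theta/2$, and Chernoff's bound gives
\[
P\{S(r)\le m\mid Y\}\le e^{-T\Theta/8}\le\{8/(T\Theta)\}^2 .
\]
So in all cases this probability is at most $\min\{1,(\theta_0/\Theta)^2\}$ with $\theta_0=8\ell/T$. Since $S(r)=0$ on $\Omega_+$, \eqref{eq:layer} gives
\[
\sup_rP\{1\le S(r)\le m\}\le4K\eta+C(\ell/T)^\alpha\le C\ell^2(\eta+\rho).
\]
Let $U_{(1)}\le\cdots\le U_{(T)}$ be the ordered values of $\widehat D_t(Y(t))$ at the observation times. Then
\[
c_{S(r)}=1-\one\{U_{(1)}\le r\}+\sum_{j=1}^mc_j\,[\one\{U_{(j)}\le r\}-\one\{U_{(j+1)}\le r\}],
\]
and the $j$th bracket equals $\one\{S(r)=j\}$. Apply \eqref{eq:max} in dimension one to each term, and then the inequality $xy\le x^2+y^2$. This gives
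\begin{align*}
\E\sup_r|\widehat H(r)-\E\widehat H(r)|
&\le CN^{-1/2}+\lambda e^m\big\{\sqrt{(\eta+\rho)/N}+1/N\big\}\\
&\le CN^{-1/2}+\eta+\rho+\lambda e^{2m}/N\le C(\eta+\rho),
\end{align*}
where the last step uses $e^{2m}\le N^{2/5}$.

\emph{Step 3: conclusion.} Let $\widehat d(X)=\inf_t\widehat D_t(X(t))$. For all $X$ we have $|\psi(\widehat d(X))-\psi(d(X))|\le\eta$. By \eqref{eq:sand},
\[
\sup_X|\widehat{\ED}_\ell(X)-\ED(X)|\le\sup_r|\widehat H(r)-H(r)|+2K\eta .
\]
By Steps 1 and 2, the conditional expectation of the right side is at most $C(\eta+\rho)$. Lemma~\ref{le:point} then bounds the risk by $C\rho_\ell$. If $T<T_s$, then $T^{-\alpha}\le N^{-\alpha\log N}\le CN^{-1/2}$, so $T$ may be replaced by $T_s$ in the bound. The last claim follows from $\ell_*\ge\min(T_s,\log N)/10$. \qed

\subsection*{S.7\quad Proof of Theorem \ref{th:lower}}

In this proof $T$ stands for $T_u$. Put $a_0=\kappa/16$.

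\emph{Step 1: a family inside the class.} Let $Y(t)=\sigma(t)\xi$, where $\xi\sim\mathcal N(0,I_p)$ and $\sigma$ is an independent real process such that
\begin{equation}\label{eq:sig}
1\le\sigma\le1+a_0,\qquad|\sigma(t)-\sigma(s)|\le|t-s|^\alpha,\qquad\text{the law of $\sigma(t)$ is free of $t$.}
\end{equation}
Write $R=\|\xi\|$, $\sigma^*=\max_t\sigma(t)$ and $G(z)=\E\bar\Phi(z/\sigma(0))$. The marginals are spherical and absolutely continuous, so $D_t(x)=G(\|x\|)$ and $d(Y)=G(R\sigma^*)$. We check Condition (D) with a constant $K_0$ that is the same for all such $\sigma$.

For (D.1), let $A=\{y:v^\top y\ge z\}$ with $\|v\|=1$. The event in (D.1) puts $v^\top\xi$ between $z/\sigma(t)$ and $z/\sigma(s)$. Its probability is at most $|t-s|^\alpha|z|\phi(z/(1+a_0))\le C|t-s|^\alpha\bar\Phi(|z|)^{1/4}$. Since $F_t(A)\ge\bar\Phi(|z|)$, (D.1) follows.

For (D.2), the density of $R\sigma^*$ at $z>0$ is at most $Cz^{p-1}\phi(z/(1+a_0))$. Moreover $|G'(z)|\ge\phi(z)/2$ and $G(z)\le e^{-z^2/8}$. So the density of $d(Y)$ at $r=G(z)$ is at most $Cz^{p-1}e^{a_0z^2}\le Ce^{\kappa z^2/8}\le Cr^{-\kappa}$.

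For (D.3), it suffices to take $\theta<1/2$ and $r=G(z)$ with $z>0$. On the event in (D.3), some $t$ within $2\theta$ of a maximizer of $\sigma$ has $R\sigma(t)<z\le R\sigma^*$. Hence $0\le\log(R\sigma^*/z)\le(2\theta)^\alpha$. As $\log R$ has a bounded density and is independent of $\sigma$, (D.3) follows.

For these laws, \eqref{eq:sand} gives
\begin{equation}\label{eq:target}
\ED(X_1)=P(R\sigma^*\ge1).
\end{equation}
We use Le Cam's two-point bound: if two laws of the data are within total variation distance $1/2$ and their targets differ by $\gamma$, then every estimator has risk at least $\gamma/4$ under one of them.

\emph{Step 2: the term $N^{-1/2}$.} Compare $\sigma\equiv1$ with $\sigma\equiv1+a_0(pN)^{-1/2}$. The Kullback--Leibler divergence between the two samples of complete curves is at most $a_0^2$. By Pinsker's inequality, their total variation distance is below $1/2$. By \eqref{eq:target}, the targets differ by at least $cN^{-1/2}$.

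\emph{Step 3: two mixing laws.} Put $Q=\min(T,\lceil\log N\rceil)$ and $\beta=Q/(100T)$. Let $y_j=Q^{-2}+\sin^2\{j\pi/(2Q)\}$ for $0\le j\le Q$. Let $w_j=\prod_{k\ne j}y_k/(y_k-y_j)$ be the Lagrange weights, so that $f(0)=\sum_jw_jf(y_j)$ for polynomials $f$ of degree at most $Q$. The sign of $w_j$ is $(-1)^j$. The polynomial $f(y)=\Ch_Q(1+2Q^{-2}-2y)$ has $f(y_j)=(-1)^j$. Therefore
\[
\sum_j|w_j|=\Ch_Q(1+2Q^{-2})=\cosh\{2Q\,{\rm arsinh}(1/Q)\}\le\cosh2<4 .
\]
Consider the signed measure with mass $1$ at $0$ and mass $-w_j$ at $\beta y_j$. It annihilates polynomials of degree at most $Q$, and its total variation is at most $5$. Let $\nu_0$ and $\nu_1$ be its positive and negative parts, normalized to probability measures. They live on $[0,2\beta]$, have the same first $Q$ moments, and satisfy
\begin{equation}\label{eq:prior}
\nu_0(\{0\})\ge2/5,\qquad\nu_1\big([(100TQ)^{-1},2\beta]\big)=1 .
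\end{equation}

\emph{Step 4: hidden peaks.} Divide the circle $\R/\mathbb Z$ into $M$ equal arcs. Let $b_j$ be the symmetric tent function of height one supported on the $j$th arc. For $V$ uniform on the circle and independent of an exchangeable vector $(\varepsilon_j)\in\{0,1\}^M$, put
\begin{equation}\label{eq:peaks}
\sigma(t)=1+a\sum_{j=1}^M\varepsilon_jb_j(t+V),\qquad a=a_0M^{-\alpha}.
\end{equation}
Then $|\sigma(t)-\sigma(s)|\le a\min(1,2M|t-s|)\le2a_0|t-s|^\alpha$, and \eqref{eq:sig} holds. By \eqref{eq:target},
\begin{equation}\label{eq:gap}
\ED(X_1)=P(R\ge1)+P\{(1+a)^{-1}\le R<1\}\,P(\text{some }\varepsilon_j=1),
\end{equation}
and $P\{(1+a)^{-1}\le R<1\}\ge cM^{-\alpha}$.

Take $M=200TQ$. Under hypothesis $h\in\{0,1\}$, draw $\theta\sim\nu_h$ separately for each curve, and given $\theta$ let the $\varepsilon_j$ be i.i.d.\ Bernoulli$(\theta)$. By \eqref{eq:prior}, the probability of no peak is at least $2/5$ under $h=0$, and at most $e^{-2}$ under $h=1$. The targets therefore differ by at least $c(TQ)^{-\alpha}$.

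To compare the laws of the data, condition on all the times and on every $\xi_i$ and $V_i$. Their joint law is the same under both hypotheses. The observations of one curve are then a function of $k\le T$ specified variables $\varepsilon_j$. A pattern with $s$ ones has probability $\int\theta^s(1-\theta)^{k-s}\,{\rm d}\nu_h$. Expand $(1-\theta)^{k-s}$ and sum over patterns. The $L^1$ distance between the two laws of the pattern is at most
\[
\sum_{j=0}^k\binom kj2^j\Big|\int\theta^j\,{\rm d}(\nu_0-\nu_1)\Big|
\le\sum_{Q<j\le T}\Big(\frac{4eT\beta}{Q}\Big)^j=\sum_{Q<j\le T}\Big(\frac e{25}\Big)^j .
\]
The sum is empty if $Q=T$. Otherwise it is at most $e^{-2Q}\le N^{-2}$. The curves are conditionally independent, so the two samples are within total variation distance $1/N\le1/2$. Le Cam's bound gives a risk of at least $c(TQ)^{-\alpha}$. Together with Step 2, this proves 1).

\emph{Step 5: the usual ranks.} Use \eqref{eq:peaks} with $M=2T$ and exactly one $\varepsilon_j$ equal to one, chosen uniformly. With the true pointwise depths, \eqref{eq:sample} shows that $\ED_N(X_1)$ is at most the fraction of curves with $\max_k\|Y_i(t_{i,k})\|\ge1$. Every such curve has $R\sigma^*\ge1$. The times of a curve meet the interiors of at most $T$ arcs, so they miss its peak with probability at least $1/2$, independently of $R$. If they miss it and $(1+a)^{-1}\le R<1$, then $R\sigma^*\ge1$ but the curve is not counted. By \eqref{eq:target},
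\[
\ED(X_1)-\E\,\ED_N(X_1)\ge\tfrac12P\{(1+a)^{-1}\le R<1\}\ge cT^{-\alpha}.
\]
This proves 2). \qed

\section*{References}
\begingroup\small
\setlength{\parindent}{-1.5em}\setlength{\leftskip}{1.5em}\setlength{\parskip}{3pt}
\hspace*{-1.5em}Berger, M., Hermann, P., and Holzmann, H. (2023). From dense to sparse design: Optimal rates under the supremum norm for estimating the mean function in functional data analysis. arXiv:2306.04550.

Cai, T. T. and Yuan, M. (2011). Optimal estimation of the mean function based on discretely sampled functional data: Phase transition. \emph{Ann. Statist.} 39.

Chernozhukov, V., Chetverikov, D., and Kato, K. (2014). Gaussian approximation of suprema of empirical processes. \emph{Ann. Statist.} 42.

Claeskens, G., Hubert, M., Slaets, L., and Vakili, K. (2014). Multivariate functional halfspace depth. \emph{J. Amer. Statist. Assoc.} 109.

Cochran, W. G. (1977). \emph{Sampling Techniques}, 3rd ed. Wiley.

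El\'ias, A., Jim\'enez, R., Paganoni, A. M., and Sangalli, L. M. (2023). Integrated depths for partially observed functional data. \emph{J. Comput. Graph. Statist.} 32.

Fraiman, R. and Muniz, G. (2001). Trimmed means for functional data. \emph{Test} 10.

Gijbels, I. and Nagy, S. (2015). Consistency of non-integrated depths for functional data. \emph{J. Multivariate Anal.} 140.

Lepski, O., Nemirovski, A., and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. \emph{Probab. Theory Related Fields} 113.

Lin, J., Dai, W., and Yu, Z. (2026). Quantile-calibrated adaptive fences for functional boxplots. arXiv:2612.20984.

Mosler, K. and Polyakova, Y. (2012). General notions of depth for functional data. arXiv:1208.1981.

Nagy, S. and Ferraty, F. (2019). Data depth for measurable noisy random functions. \emph{J. Multivariate Anal.} 170.

Nagy, S., Gijbels, I., and Hlubinka, D. (2016a). Weak convergence of discretely observed functional data with applications. \emph{J. Multivariate Anal.} 146.

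Nagy, S., Gijbels, I., Omelka, M., and Hlubinka, D. (2016b). Integrated depth for functional data: Statistical properties and consistency. \emph{ESAIM Probab. Stat.} 20.

Nagy, S., Mrkvi\v cka, T., and El\'ias, A. (2024). Which depth to use to construct functional boxplots? arXiv preprint.

Narisetty, N. N. and Nair, V. N. (2016). Extremal depth for functional data and applications. \emph{J. Amer. Statist. Assoc.} 111.

Qu, Z., Dai, W., and Genton, M. G. (2022). Global depths for irregularly observed multivariate functional data. arXiv:2211.15125.

Rao, R. R. (1962). Relations between weak and uniform convergence of measures with applications. \emph{Ann. Math. Statist.} 33.

Tian, K., Kong, W., and Valiant, G. (2017). Learning populations of parameters. \emph{Advances in Neural Information Processing Systems} 30.

Tukey, J. W. (1975). Mathematics and the picturing of data. \emph{Proceedings of the International Congress of Mathematicians}, vol.~2.

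Vinayak, R. K., Kong, W., Valiant, G., and Kakade, S. M. (2019). Maximum likelihood estimation for learning populations of parameters. \emph{Proceedings of Machine Learning Research} 97.

Wu, Y. and Yang, P. (2019). Chebyshev polynomials, moment matching, and optimal estimation of the unseen. \emph{Ann. Statist.} 47.
\par\endgroup

\end{document}
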